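# Optimal Sparse Approximation Rates for Deep ReLU Networks of Bounded Path Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many weights are needed to approximate a deep ReLU network of bounded $\ell_1$ path norm, uniformly over its width, the input dimension and the input distribution. For $L$ hidden layers and $L^2$ error $\epsilon$, the direct approximation theorem of E and Wojtowytsch uses on the order of $\epsilon^{-2L}$ neurons, far above the Monte Carlo rate $\epsilon^{-2}$. We prove that, for every fixed $L$, the number of weights needed is

$$\Theta\Big(\epsilon^{-2}\big(\log\tfrac1\epsilon\,\log\log\tfrac1\epsilon\big)^L\Big).$$

The upper bound is attained at the same depth, and the lower bound holds against every architecture. When the depth is unrestricted, the number lies between $\exp(c\log^2(1/\epsilon))$ and $\exp(C\log^3(1/\epsilon))$. A bound on the path norm alone therefore guarantees approximation at quasi-polynomial size, but not at polynomial size.

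## 1 Introduction

This paper contributes to the approximation theory of neural networks by finding the exact dimension-free rate at which norm-bounded ReLU networks of a given depth can be sparsified.

Norm-based learning theory treats a very wide network with small weights as if it were a small network. With one hidden layer this is literally justified. By the sampling argument of Maurey, Jones and Barron, a convex combination of bounded neurons is $\epsilon$-close in $L^2$ to a combination of $O(\epsilon^{-2})$ of them (Pisier, 1981; Jones, 1992; Barron, 1993). For deep networks the corresponding constraint is the path norm (Neyshabur et al., 2015).

E and Wojtowytsch (2020) developed the function spaces associated with this norm and proved a direct approximation theorem for them. Their construction samples about $\epsilon^{-2}$ predecessors for every neuron, so its exponent grows linearly with the depth. To our knowledge, the correct rate has not been determined. We also know of no result deciding whether $\mathrm{poly}(1/\epsilon)$ weights suffice at all depths simultaneously. We answer both questions.

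**Theorem 0 (Informal).** *Approximating every ReLU network with $L$ hidden layers and path norm one to $L^2$ error $\epsilon$ takes*

$$\Theta_L\Big(\epsilon^{-2}\big(\log\tfrac1\epsilon\,\log\log\tfrac1\epsilon\big)^L\Big)$$

*nonzero weights. With no restriction on $L$, quasi-polynomially many weights suffice and polynomially many do not.*

Theorems 1 and 2 give the precise statements.

**Table 1.** Size of an $\epsilon$-approximation at unit path norm, omitting constants that depend on a fixed $L$.

| Depth | Method | Origin | Size |
|---|---|---|---|
| Fixed | Tree sampling | E and Wojtowytsch (2020) | $\epsilon^{-2L}$ neurons |
| Fixed | Path sampling | Barron and Klusowski (2019) | $\epsilon^{-2}$ times a factor that can grow with the width |
| Fixed | Nested multilevel estimator, read as a network | Syed and Wang (2023) | $\epsilon^{-2-\delta}$ for each $\delta>0$, in $L^1$ |
| Fixed | Upper and lower bound | This paper | $\epsilon^{-2}(\log\frac1\epsilon\log\log\frac1\epsilon)^L$ |
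| Any | Upper bound | This paper | $\exp(C\log^3\frac1\epsilon)$ |
| Any | Lower bound | This paper | $\exp(c\log^2\frac1\epsilon)$ |

### 1.1 Literature Review

**Capacity and compression of norm-bounded networks.** On $n$ points in dimension $d$, networks of unit path norm have Rademacher complexity $O(\sqrt{(L+\log d)/n})$ (Golowich et al., 2018; Barron and Klusowski, 2019; Gonon et al., 2024). Nakhleh and Nowak (2026) give Rademacher and entropy bounds for general activations. Such bounds limit the number of distinguishable functions, but they do not supply small networks representing them.

The path sampling bound of Barron and Klusowski does supply small networks. However, it involves the spread of the path distribution within each layer, which the path norm does not control. Daniely and Granot (2019) propagate random compressed estimators through a network while tracking their variance and expected description length. We use similar bookkeeping, counting weights instead of bits.

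**Nested expectations and planning.** Tree sampling is the analogue of sparse sampling for Markov decision processes (Kearns et al., 2002). Multilevel Monte Carlo (Giles, 2008) reduces the cost of nesting. We use its randomized and antithetic forms (Rhee and Glynn, 2015; Blanchet and Glynn, 2015; Bujok et al., 2015).

Syed and Wang (2023) apply these recursively and obtain cost $\epsilon^{-2-\delta}$ for a fixed number of Lipschitz nestings. Their result is not stated for networks, but it already indicates that the exponent $2L$ is avoidable. What is new at fixed depth is the exact order, which requires a different estimator and a matching lower bound.

For unbounded depth, we linearize a smoothed Bellman equation around rough value estimates, an idea of Grill et al. (2019). Goldberg and Chen (2018) treat the related problem of optimal stopping over a long horizon, at a cost exponential in a power of $1/\epsilon$.

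### 1.2 Methodology

After rescaling, the absolute weights entering each neuron form a probability vector. The network then becomes a nested expectation along a random walk from the output to the inputs.

At fixed depth, a multilevel estimator uses $K\asymp\log(1/\epsilon)$ levels of precision. A neuron sitting at its kink contributes variance at every level, so the standard analysis loses a factor $K^2$ per layer. We give the activation a dead zone about $\sqrt{\log K}$ standard deviations wide. Each neuron then contributes substantially at only a constant number of levels, and the loss falls to $K\log K$.

The matching lower bound hides each neuron's distance from its kink among $K$ scales. It iterates the symmetric-mixture argument used for nonsmooth functionals (Lepski et al., 1999; Cai and Low, 2011).

At unbounded depth, we first reduce the depth to $\mathrm{poly}(1/\epsilon)$. This combines two devices from stochastic control: a discount tied to the target accuracy (see Jin and Sidford, 2021; Wang et al., 2024) and random intervention times (Dupuis and Wang, 2002). We then replace ReLU by softplus and lower its temperature through $O(\log^2(1/\epsilon))$ sampled Newton steps. The lower bound hides the layer at which the nonlinearity acts, and its analysis uses the heavy–light decomposition of Sleator and Tarjan (1983).

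## 2 ReLU Networks: Definitions

Write $\sigma(z)=\max(z,0)$ and $\Lambda(t)=\log t\cdot\log\log t$. The letters $c,C$ denote positive universal constants that may change between occurrences.

### 2.1 Size, Depth and Path Norm

A *network* on $[-1,1]^d$ is a finite weighted directed acyclic graph whose sources are the coordinates $x_1,\dots,x_d$ and the constant $1$. The output node $o$ computes a weighted sum of its predecessors. Every other non-source node is *hidden* and computes $\sigma$ of such a sum. Biases are edges from the constant source.

The *size* is the number of edges. The *depth* is the largest number of hidden nodes on a path. The *path norm* is the sum, over all paths from a source to $o$, of the product of the absolute weights.

Let $\mathcal F_L$ be the set of functions computed with depth at most $L$ and path norm at most one, and let $\mathcal F_\infty=\bigcup_L\mathcal F_L$. For $L\le\infty$, define

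$$N_L(\epsilon)=\sup_{d,\ \mu,\ f\in\mathcal F_L}\ \min\big\{\mathrm{size}(g):\|f-g\|_{L^2(\mu)}\le\epsilon\big\}.$$

Here $\mu$ ranges over probability measures on $[-1,1]^d$, and $g$ ranges over networks of any depth and any path norm.

### 2.2 Normal Form

Divide each hidden node by the path norm of the subnetwork ending there, and compensate in its outgoing weights. Delete nodes for which that norm is zero. Positive homogeneity of $\sigma$ shows that the function is unchanged. After padding with edges from a source of value $0$, a network of path norm at most one takes the form

$$z_v=\sum_{e:u\to v}p_es_eh_u,\qquad p_e\ge0,\quad\sum_{e:u\to v}p_e=1,\quad s_e\in\{\pm1\}.\tag{2.1}$$

Here $h_u=\sigma(z_u)$ at hidden nodes, $h_u$ is the source value at sources, and $f=z_o$. All values lie in $[-1,1]$. Conversely, every network of this form has path norm at most one. Parallel edges are allowed.

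To *draw an edge into $v$* means to choose $e$ with probability $p_e$. Repeating this until a source is reached defines the *walk from $v$*. The *height* of $v$ is the largest number of hidden nodes strictly preceding it on a path.

## 3 Optimal Sparse Approximation Rates

Both constructions below produce a random network that is accurate in mean square at each fixed input. Neither construction uses $\mu$.

### 3.1 The Exact Rate at Fixed Depth

Fix an integer $K\ge2$. Let $\tau=C_0\log K$ and $m=\lceil C_1\tau\rceil$, where $C_0,C_1$ are universal constants fixed in the proofs. Set

$$\delta_j=\sqrt{\tau2^{-j}},\qquad\phi_j(z)=2\sigma(z-\delta_j)-\sigma(z-2\delta_j).$$

Then $\phi_j(z)=0$ for $z\le\delta_j$ and $\phi_j(z)=z$ for $z\ge2\delta_j$. Also $\phi_j\ge0$ and $0\le\sigma-\phi_j\le\delta_j$.

Given a random variable $Y$, let $A_j,A_j'$ be independent averages of $2^j$ independent copies of $Y$. Define

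$$\Delta_0=\phi_0(Y),\qquad\Delta_{j+1}=\phi_{j+1}\Big(\frac{A_j+A_j'}2\Big)-\frac{\phi_j(A_j)+\phi_j(A_j')}2.\tag{3.1}$$

If $Y$ is a random network, then $\Delta_j$ is a random network with one more hidden layer.

> **Algorithm 1.** Multilevel sampling with dead zones: $\mathrm{Sample}(v)$
>
> 1. Generate a random network $Z$ as follows. Draw an edge $e:u\to v$.
>    - If $u$ is a source, set $Z=s_eh_u$.
>    - Otherwise choose $j\in\{0,\dots,K\}$ with probability $2^{-j-1}$ and set $Z=s_e2^{j+1}\Delta_j$, built from independent calls to $\mathrm{Sample}(u)$. With the remaining probability set $Z=0$.
> 2. If $v$ has height zero, return $Z$. Otherwise return the average of $m$ independent copies of $Z$.

**Theorem 1.** *Let $L\ge1$.*

*(a) For $0<\epsilon\le1/16$, every $f\in\mathcal F_L$ and every $\mu$, there is a network $g$ of depth at most $L$ with $\|f-g\|_{L^2(\mu)}\le\epsilon$, path norm at most $(C\log(L/\epsilon))^L$, and*

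$$\mathrm{size}(g)\le\epsilon^{-2}\big(C\Lambda(L/\epsilon)\big)^L.$$

*(b) For $0<\epsilon\le2^{-16L}$,*

$$N_L(\epsilon)\ge\epsilon^{-2}\big(c\Lambda(\epsilon^{-1/L})\big)^L.$$

*In particular, $N_L(\epsilon)=\Theta_L(\epsilon^{-2}\Lambda(1/\epsilon)^L)$ as $\epsilon\to0$.*

Appendix A contains the proof.

*Remark.* Part (a) extends to $L^2(\mu)$ limits of networks in $\mathcal F_L$, and hence to infinitely wide networks. Its proof uses only that the sources are bounded by one. Treating first-layer neurons as sources therefore gives $O_L(\epsilon^{-2}\Lambda(1/\epsilon)^{L-1})$ *neurons*, to be compared with $\epsilon^{-2L}$.

### 3.2 A Quasi-Polynomial Rate at Arbitrary Depth

Let $\sigma_\lambda(z)=\lambda\log(1+e^{z/\lambda})$, with $\sigma_0=\sigma$. Let $z_v^\lambda(x)$ be the values in (2.1) when $\sigma_\lambda$ replaces $\sigma$. Denote the tangent to $\sigma_\lambda$ at $y$ by

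$$T_\lambda(y,t)=\sigma_\lambda(y)+\sigma_\lambda'(y)(t-y).$$

Given guesses $(y_u)$ at the hidden nodes, a *rollout* $G_v$ is defined recursively. Draw an edge $e:u\to v$. Set $G_v=s_eh_u$ if $u$ is a source, and $G_v=s_eT_\lambda(y_u,G_u)$ otherwise. A rollout thus follows a single walk.

> **Algorithm 2.** Depth reduction and annealed rollouts, with tolerance $\eta$
>
> 1. Reduce the depth to at most $D=\lceil\eta^{-3}\rceil$ by Lemma 2 in Appendix B.
> 2. Set $B=\log(D+1)$ and $\lambda_r=3(1+\frac1{8B})^{-r}$. Let $R$ be the first index with $\lambda_R\le\eta/B$. Initialize $y_v^0$ to the constant $z_v^{\lambda_0}(0)$.
> 3. For $r=1,\dots,R$, let $y_v^r$ be the average of $D$ fresh independent rollouts from $v$, at temperature $\lambda_r$ and with guesses $y^{r-1}$. Implement $T_{\lambda_r}$ by a ReLU network accurate to $\lambda_r/(24D)$ on $[-6B,6B]^2$.
> 4. Return the network computing $y_o^R$, clipped to $[-1,1]$.

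**Theorem 2.** *For all sufficiently small $\epsilon>0$,*

$$\exp\big(c\log^2(1/\epsilon)\big)\le N_\infty(\epsilon)\le\exp\big(C\log^3(1/\epsilon)\big).$$

Appendix B contains the proof.

*Remark.* In the hard instance, both the depth and $\log d$ are $O(\epsilon^{-1/2}\log(1/\epsilon))$. By the Rademacher bounds of Section 1.1, that class has sample complexity polynomial in $1/\epsilon$. Small statistical capacity therefore does not imply approximation by networks of polynomial size.

## 4 Concluding Remarks

Three limitations should be noted. First, Theorem 2 rules out polynomial size but leaves the power of $\log(1/\epsilon)$ in the exponent between two and three.

Second, tree sampling preserves the path norm, whereas Algorithm 1 may increase it by a polylogarithmic factor. We do not know the optimal size when the approximant must also have path norm at most one.

Third, the lower bounds count weights and let $d$ grow as $\epsilon$ decreases. They apply to any approximant that reads few coordinates, whatever its activations. They do not address fixed dimension, or neuron counts when dense input weights are free.

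# Appendices

## A Estimators and Hard Instances at Fixed Depth

The upper bound rests on the following properties of Algorithm 1.

**Proposition A.1.** *Suppose $2L\delta_K\le1$ and $v$ has height at most $l\le L$. Then $Y=\mathrm{Sample}(v)$ has depth at most $l$, expected size at most $(CK\log K)^l$, and expected path norm at most $(CK)^l$. For every $x$,*

$$|EY(x)-z_v(x)|\le2l\delta_K,\qquad\mathrm{Var}\,Y(x)\le1.$$

For a set $Q$ of coordinates, a subscript $Q$ denotes the marginal of a measure on those coordinates. Both lower bounds use the next lemma.

**Lemma 1.** *Let $f\in\mathcal F_L$, where $L\le\infty$, and let $P^0,P^1$ be finitely supported input distributions. Suppose $\|f-c_\beta\|_{L^2(P^\beta)}\le\epsilon$ for $\beta=0,1$, where the constants satisfy $|c_1-c_0|\ge6\epsilon$. If $\mathrm{TV}(P^0_Q,P^1_Q)\le1/2$ whenever $|Q|\le q$, then $N_L(\epsilon)>q$.*

For a signed measure $\rho$ and a probability measure $\nu$ of full support on a Boolean cube, define the seminorm

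$$\|\rho\|_{\nu,Q}^2=\sum_y\frac{\rho_Q(y)^2}{\nu_Q(y)}.$$

Suppose $\rho$ has total mass zero and $P_\theta=(\nu+\theta\rho)^{\otimes M}$. If $Q_i$ is the part of $Q$ in the $i$th factor, expanding each factor gives

$$\sum_y\frac{P_{\theta,Q}(y)P_{\theta',Q}(y)}{P_{0,Q}(y)}=\prod_{i=1}^M\big(1+\theta\theta'\|\rho\|_{\nu,Q_i}^2\big).\tag{A.1}$$

**Proposition A.2.** *Let $k\ge2$ be an integer, and put $\theta_l=2^{-(k+3)l}$ and $\kappa_l=(1024/(k\log k))^l$. Let the integer $M$ satisfy $2^LM^{-1/2}\le\theta_L$. For each $0\le l\le L$, there is a network $H_l$ on $M^l$ coordinates, of depth $l$ and path norm at most $2^l$. There are also a probability measure $\nu_l$ of full support and a signed measure $\rho_l$ of mass zero on $\{\pm1\}^{M^l}$ such that*

$$\theta_l|\rho_l|\le\nu_l,\qquad\int H_l\,d\rho_l=1,\qquad\|\rho_l\|_{\nu_l,Q}^2\le\kappa_l|Q|\ \text{ for all }Q.$$

### A.1 Proof of Theorem 1

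**(a)** Choose $K=\lceil C\log(L/\epsilon)\rceil$ with $C$ large enough that $2L\delta_K\le\epsilon/4$. Let $g$ average $\lceil16\epsilon^{-2}\rceil$ independent copies of $\mathrm{Sample}(o)$. Proposition A.1 and Fubini's theorem give $E\|f-g\|_{L^2(\mu)}^2\le\epsilon^2/8$.

By Markov's inequality, the error exceeds $\epsilon$ with probability at most $1/8$. The size and the path norm each exceed three times their expectations with probability at most $1/3$. Some realization avoids all three events.

**(b)** Put

$$\theta=6\cdot2^L\epsilon,\qquad k=\lfloor L^{-1}\log_2(1/\theta)\rfloor-3,\qquad M=\lceil\epsilon^{-2}\rceil.$$

Then $2^LM^{-1/2}\le\theta\le\theta_L$, and $k\ge\log_2(\epsilon^{-1/L})-8\ge\frac12\log_2(\epsilon^{-1/L})\ge8$. Apply Proposition A.2 and define, on $M$ disjoint blocks of coordinates,

$$f=\frac{2^{-L}}M\sum_{i=1}^MH_L(x^{(i)})\in\mathcal F_L.$$

Compare $P^0=\nu_L^{\otimes M}$ with $P^1=(\nu_L+\theta\rho_L)^{\otimes M}$. The two means of $f$ differ by $6\epsilon$, and both standard deviations are at most $M^{-1/2}\le\epsilon$. By (A.1),

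$$\chi^2(P^1_Q\,\|\,P^0_Q)\le\exp(\theta^2\kappa_L|Q|)-1.$$

Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, Lemma 1 applies with

$$q=\frac{\log2}{\theta^2\kappa_L}=\frac{\log2}{36\epsilon^2}\Big(\frac{k\log k}{4096}\Big)^L.$$

This proves (b). ∎

## B Depth Reduction and the Rate at Arbitrary Depth

**Lemma 2.** *For $0<\eta\le1/2$ and $D=\lceil\eta^{-3}\rceil$, every $f\in\mathcal F_\infty$ is uniformly within $3\eta$ of some $\tilde f\in\mathcal F_D$.*

**Proposition B.1.** *For sufficiently small $\eta$, the output $Y$ of Algorithm 2 has size at most $\exp(C\log^3(1/\eta))$. If $\tilde f$ is the function produced in Step 1, then for every $x$,*

$$P\big(|Y(x)-\tilde f(x)|>2\eta\big)\le\eta^2.$$

**Proposition B.2.** *For integers $n\ge3$ and $r\ge0$, there are $F_r\in\mathcal F_{rn}$ and distributions $P_r^0,P_r^1$ on binary inputs such that $F_r=\beta4^{-r}/n$ almost surely under $P_r^\beta$. Moreover, for $q\ge2$ and $|Q|\le q$,*

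$$\mathrm{TV}(P^0_{r,Q},P^1_{r,Q})\le|Q|\Big(\frac{2\log_2q}n\Big)^r.$$

### B.1 Proof of Theorem 2

For the upper bound, take $\eta=\epsilon/6$. Both $Y$ and $f$ lie in $[-1,1]$, so Lemma 2 and Proposition B.1 give

$$E(Y(x)-f(x))^2\le25\eta^2+4\eta^2\le\epsilon^2.$$

Integrate over $\mu$ and select a realization.

For the lower bound, take $r=\lfloor\frac14\log_2(1/(6\epsilon))\rfloor$, $n=4^r$ and $q=2^{r^2}$. The two values of $F_r$ differ by $16^{-r}\ge6\epsilon$. The bound in Proposition B.2 is at most $(2r^22^{-r})^r$, which is below $1/2$ for $r\ge7$. Lemma 1 gives $N_\infty(\epsilon)>2^{r^2}$. ∎

## C Proofs of Key Propositions

### C.1 Proof of Proposition A.1

The following lemma bounds the variance summed over all levels. It requires only a second moment, which is what allows it to be iterated.

**Lemma 3.** *If $C_0$ is sufficiently large and $\mathrm{Var}\,Y\le1$, the variables in (3.1) satisfy*

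$$\sum_{j=0}^{K-1}2^jE\Delta_{j+1}^2\le C\tau.$$

We prove the proposition by induction on $l$. At height zero, the estimator is one signed source and all the claims hold. For the inductive step, fix $x$, condition on an edge from a hidden node $u$, and write $Y_u=\mathrm{Sample}(u)$.

*Bias.* The means telescope: $\sum_{j=0}^KE\Delta_j=E\phi_K(A_K)$. Moreover,

$$|E\phi_K(A_K)-\sigma(z_u)|\le\delta_K+2^{-K/2}+|EY_u-z_u|\le2l\delta_K.$$

Source edges have no bias. Averaging over the edge proves the claim.

*Variance.* We have $|EY_u|\le2$, so $E\Delta_0^2\le EY_u^2\le5$. Lemma 3 bounds the conditional second moment of $Z$ by

$$\sum_{j=0}^K2^{j+1}E\Delta_j^2\le C_1\tau$$

for a universal $C_1$. A source edge gives $Z^2\le1$. The average of $m$ copies therefore has variance at most one.

*Size.* Let $W\ge1$ bound the expected size of $Y_u$. The network $\Delta_j$ uses $2^j$ copies of $Y_u$ and at most six new hidden nodes. Each copy feeds at most four of these nodes, so $\Delta_j$ has expected size at most $4\cdot2^jW+12$. The returned network has expected size at most

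$$m\big(2(K+1)W+12\big)\le CK\log K\cdot W.$$

Its depth exceeds that of the copies by at most one.

*Path norm.* Let $\Pi\ge1$ bound the expected path norm of $Y_u$. Applying $\phi_j$ to an average of copies gives expected path norm at most $3\Pi+4\delta_j$. The importance weights cancel the level probabilities. The expected path norm of $Z$, and of an average of its copies, is therefore at most $6(K+1)\Pi+C\sqrt\tau\le CK\Pi$. ∎

### C.2 Proof of Proposition A.2

For $l=0$, take $H_0(x)=x$, $\nu_0$ uniform, and $\rho_0(x)=x/2$.

Given level $l<L$, let $b=\int H_l\,d\nu_l$ and define

$$H_{l+1}=\sigma\Big(\frac1M\sum_{i=1}^MH_l(x^{(i)})-b\Big).$$

Since $|b|\le\sup|H_l|\le2^l$, its path norm is at most $2^{l+1}$.

For $|\theta|\le\theta_l$, the measure $P_\theta=(\nu_l+\theta\rho_l)^{\otimes M}$ is a probability measure. Under it, the argument of $\sigma$ has mean $\theta$ and standard deviation at most $2^lM^{-1/2}\le\theta_{l+1}$. Hence

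$$\Big|\int H_{l+1}\,dP_\theta-\sigma(\theta)\Big|\le\theta_{l+1}.$$

For $j=1,\dots,k$, set $a_j=2^{-j}\theta_l$ and $\bar P_j=(P_{a_j}+P_{-a_j})/2$. As $\theta_{l+1}=a_k/8$,

$$m_j:=\int H_{l+1}\,d(\bar P_j-P_0)\ge a_j/2-2\theta_{l+1}\ge a_j/4.$$

Define

$$\nu_{l+1}=\frac12P_0+\frac1{2k}\sum_{j=1}^k\bar P_j,\qquad\rho_{l+1}=\frac1k\sum_{j=1}^k\frac{\bar P_j-P_0}{m_j}.$$

Then $\nu_{l+1}$ has full support, $\rho_{l+1}$ has mass zero, and $\int H_{l+1}\,d\rho_{l+1}=1$. Also $|\rho_{l+1}|\le(8/a_k)\nu_{l+1}=\nu_{l+1}/\theta_{l+1}$.

It remains to bound the seminorm for nonempty $Q$. Put $I_i=\|\rho_l\|_{\nu_l,Q_i}^2$ and $t_j=a_j\sqrt{\kappa_l|Q|}$. By (A.1),

$$\|\bar P_j-P_0\|_{P_0,Q}^2=\tfrac12\prod_i(1+a_j^2I_i)+\tfrac12\prod_i(1-a_j^2I_i)-1\le\cosh(t_j^2)-1.$$

Indeed, the odd elementary symmetric polynomials in the numbers $a_j^2I_i$ cancel, and the one of degree $p$ is at most $t_j^{2p}/p!$.

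Since $\nu_{l+1}\ge P_0/2$, it follows that $\|\bar P_j-P_0\|^2_{\nu_{l+1},Q}\le4\sinh^2(t_j^2/2)$. Since also $\nu_{l+1}\ge\bar P_j/(2k)$, and $(a-b)^2\le a^2+b^2$ for $a,b\ge0$, the same quantity is at most $2k+2\le4k$. The triangle inequality now gives

$$\|\rho_{l+1}\|_{\nu_{l+1},Q}\le\frac{8\sqrt{\kappa_l|Q|}}k\sum_{j=1}^k\frac{\min\{\sinh(t_j^2/2),\sqrt k\}}{t_j}.$$

The $t_j$ form a geometric sequence of ratio $1/2$. Let $t_*=\sqrt{\log k}$. The terms with $t_j>t_*$ sum to at most $2\sqrt k/t_*$. For $t\le t_*$, convexity of $\sinh$ gives

$$\sinh(t^2/2)\le(t/t_*)^2\sinh(t_*^2/2)\le(t/t_*)^2\sqrt k,$$

so the remaining terms also sum to at most $2\sqrt k/t_*$. Consequently

$$\|\rho_{l+1}\|_{\nu_{l+1},Q}^2\le\frac{1024\,\kappa_l|Q|}{k\log k}=\kappa_{l+1}|Q|.\qquad∎$$

### C.3 Proof of Proposition B.1

**Lemma 4.** *Consider a network in normal form of depth at most $D$, and let $B=\log(D+1)$.*

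*(i) For all $v$ and $\lambda,\lambda'\ge0$, we have $|z_v^\lambda-z_v^{\lambda'}|\le B|\lambda-\lambda'|$.*

*(ii) If $\lambda>0$ and fixed guesses satisfy $|y_u-z_u^\lambda|\le\lambda/2$ at every hidden node, then $|G_v|\le1+\lambda B$ and $|EG_v-z_v^\lambda|\le\lambda/4$.*

In Algorithm 2 we have $B\ge1$ and $R=O(\log^2(1/\eta))$. Also $\eta/(2B)\le\lambda_r\le3$ for $r\le R$.

*Size.* We may allow intermediate linear nodes, since replacing them all by $z=\sigma(z)-\sigma(-z)$ multiplies the size by at most four.

On $[-6B,6B]^2$, the function $T_{\lambda_r}$ has an $\ell_1$ Lipschitz constant $\Gamma=\mathrm{poly}(1/\eta)$. Over a grid of spacing $h$, the maximum of the functions $T_{\lambda_r}(w)-\Gamma\|\cdot-w\|_1$ approximates it within $2\Gamma h$. This maximum needs $O(1)$ edges per grid point $w$. So the approximation in Step 3 has size $\mathrm{poly}(1/\eta)$.

Each $y_v^r$ uses at most $D^2$ earlier guesses and $D^2$ such approximations. The part of the network feeding $y_o^R$ therefore has size $\mathrm{poly}(1/\eta)^R=\exp(O(\log^3(1/\eta)))$.

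*Accuracy.* Fix $x$. Call $y_v^r$ *good* if $|y_v^r-z_v^{\lambda_r}|\le\lambda_r/3$. Let $\pi_r$ be the largest probability, over $v$, that $y_v^r$ is not good. Each $z_v^\lambda$ is 1-Lipschitz in $x$ for the maximum norm, and $\lambda_0=3$. Thus $\pi_0=0$.

Consider round $r$ and write $\lambda=\lambda_r$. For the analysis, replace every bad guess $y_u^{r-1}$ by $z_u^{\lambda_{r-1}}$. The new walks are independent of the earlier guesses, so this changes $y_v^r$ with probability at most $D^2\pi_{r-1}$. By Lemma 4(i), each corrected guess is within

$$\frac\lambda3\Big(1+\frac1{8B}\Big)+\frac\lambda8\le\frac\lambda2$$

of $z_u^\lambda$. Conditionally on these guesses, Lemma 4(ii) applies.

By Hoeffding's inequality, the average of the $D$ exact rollouts is within $\lambda/24$ of its mean, except with probability

$$2\exp(-cD\lambda^2/B^2)\le2\exp\big(-c/(\eta B^4)\big).$$

The map $T_\lambda$ is 1-Lipschitz in its second argument, so its approximation errors add up to at most $\lambda/24$ along a walk. The arguments stay in the required square: the guesses are bounded by $5/2+3B$ and, inductively, the approximate rollouts by $9/8+3B$.

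Outside the two exceptional events, the total error is at most $\lambda/4+\lambda/24+\lambda/24=\lambda/3$. Therefore

$$\pi_r\le D^2\pi_{r-1}+2e^{-c/(\eta B^4)}.$$

For small $\eta$, this gives $\pi_R\le2(D^2+1)^Re^{-c/(\eta B^4)}\le\eta^2$. When $y_o^R$ is good, its distance from $\tilde f$ is at most $\lambda_R/3+B\lambda_R\le2\eta$. Clipping does not increase this distance. ∎

### C.4 Proof of Proposition B.2

*The network.* Put $\gamma_r=4^{-r}/n$. Start with $F_0(x)=x/n$ on one coordinate, and let $P_0^\beta$ be the point mass at $\beta$.

To build $F_{r+1}$, take a complete 4-ary tree with levels $0,\dots,n$, the root being at level $0$. At each leaf place a copy of $F_r$ on its own coordinates. Introduce new coordinates $\xi_0,\dots,\xi_{n-1}$. A vertex at level $t<n$, whose children have values $w_1,\dots,w_4$, computes

$$\frac12\sigma\Big(\frac{w_1+w_2-\gamma_r\xi_t}2\Big)+\frac12\sigma\Big(\frac{w_3+w_4-\gamma_r\xi_t}2\Big).$$

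Let $F_{r+1}$ be the value at the root. Each level adds one to the depth and $\gamma_r/2$ to the path norm. The path norm therefore never exceeds $1/n+\frac12\sum_{r\ge0}4^{-r}\le1$.

*The distributions.* Generate $P_{r+1}^\beta$ as follows.

1. Choose $t$ uniformly in $\{0,\dots,n-1\}$. Set $\xi_t=1$ and the other new coordinates to zero.
2. Independently at each vertex of level $t$, assign bits to its four children. Choose uniformly from $\{1100,0011\}$ if $\beta=1$, and from $\{1010,0101\}$ if $\beta=0$.
3. Give each copy of $F_r$ at or below a child with bit $b$ an independent input from $P_r^b$.

All values are nonnegative, so vertices outside level $t$ simply average their children. A child with bit $b$ thus has value $b\gamma_r$. Every vertex at level $t$ has value $\beta\gamma_r/4$, and so does the root.

*Indistinguishability.* Put $\kappa=2\log_2q/n$. The claimed bound is immediate for $r=0$. Assume it for $r$, and fix $Q$ with $|Q|\le q$.

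Let $q_u$ count the coordinates of $Q$ in the copies of $F_r$ at or below the vertex $u$. At each internal vertex, call one child with the largest count *heavy* and the others *light*.

Condition on $t$, and modify both distributions by resetting the bits of all light children to zero. Given the bits, the copies are independent. By convexity and subadditivity of total variation, each marginal on $Q$ changes by at most

$$\kappa^r\sum_{u\text{ light at level }t+1}q_u.$$

The modified distributions coincide, because under either value of $\beta$ the heavy children carry independent uniform bits.

The count at least halves at every light step. Hence each coordinate of $Q$ lies below at most $\log_2q$ light vertices. Averaging over $t$ yields

$$\mathrm{TV}(P^0_{r+1,Q},P^1_{r+1,Q})\le\frac{2\kappa^r}n|Q|\log_2q=\kappa^{r+1}|Q|.\qquad∎$$

## D Proofs of Auxiliary Lemmas

### D.1 Proof of Lemma 1

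Let $\beta$ be a uniform bit, let $x\sim P^\beta$, and let $\mu$ be the law of $x$. A network $g$ of size at most $q$ depends on a set $Q$ of at most $q$ coordinates. Hence

$$E(g(x)-c_\beta)^2\ge\frac12\sum_y\min\{P^0_Q(y),P^1_Q(y)\}\,\frac{(c_1-c_0)^2}2\ge\frac92\epsilon^2.$$

Since $E(f(x)-c_\beta)^2\le\epsilon^2$, the triangle inequality gives $\|f-g\|_{L^2(\mu)}>\epsilon$. ∎

### D.2 Proof of Lemma 2

Use the normal form. Call an edge *positive* or *negative*, according to its sign, if it leaves a hidden node. Call the other edges *source edges*. Let $b_v$ be the total weight of source edges into $v$, and let $a_v$ be the total weight of source and negative edges into $v$.

*Step 1: discounting.* Multiply the weight of each negative edge by $1-\eta$, and move the removed weight to the zero source. Denote the new values by $z',h'$. We show by induction that

$$|z_v-z_v'|\le\eta(1-\sigma(z_v)).$$

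For a hidden predecessor $u$, the hypothesis gives $|h_u-h_u'|\le\eta(1-h_u)$, and hence $|h_u-(1-\eta)h_u'|\le\eta$. Use the first bound on positive edges and the second on negative edges. Then

$$|z_v-z_v'|\le\eta\Big(1-b_v-\sum_{e:u\to v\text{ positive}}p_eh_u\Big)\le\eta(1-\sigma(z_v)).$$

The output has moved by at most $\eta$. The numbers $a_v$ are unchanged, and the source weight at $v$ is now at least $\eta a_v$.

*Step 2: weakening the activations.* Put $\theta_v=\min(1,a_v/\eta)$. Replace the activation at each hidden node $v$ by $(1-\theta_v)z+\theta_v\sigma(z)$. The resulting values $z'',h''$ remain in $[-1,1]$.

We claim that $h_v''\ge-\eta$ at every hidden node. If this holds at the hidden predecessors, then $z_v''\ge-\eta-a_v$, and therefore

$$h_v''\ge-(1-\theta_v)(\eta+a_v)\ge-\eta.$$

It follows that $h_v''=\max(z_v'',w_v)$, where $w_v=\min(h_v'',0)\in[-\eta,0]$. Consequently

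$$|h_v''-h_v'|\le\max\{|z_v''-z_v'|,\eta\}.$$

By induction, this step moves every value by at most $\eta$.

*Step 3: truncation.* Run the walk, and mark each hidden node $u$ that it reaches independently with probability $\theta_u$. Stop at the first marked node or source. Expanding the linear parts of the activations shows that $z_v''$ is the expectation of the product of the traversed signs times a terminal value. That value is $\sigma(z_u'')$ at a marked node $u$, and the source value otherwise.

Thus $z_o''$ is computed by a ReLU network in normal form, whose walk visits only the marked nodes of the original walk. The original walk enters a source exactly once, and does so from $u$ with probability at least $\eta a_u$. Summing over the hidden nodes it visits,

$$E[\text{number of marks}]=E\sum_u\theta_u\le\eta^{-2}E\sum_u\eta a_u\le\eta^{-2}.$$

Unroll the new network into a tree, and replace the hidden nodes at distance $D+1$ from the output by zero. The result lies in $\mathcal F_D$. Since $\sigma$ is 1-Lipschitz and all values are bounded by one, the output changes by at most the probability of more than $D$ marks. This is at most $\eta^{-2}/D\le\eta$. ∎

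### D.3 Proof of Lemma 3

We use the Fuk–Nagaev inequality (Nagaev, 1979): for i.i.d. centered variables $X_i$ of variance at most one and any $y>0$,

$$P\Big(\Big|\sum_{i=1}^nX_i\Big|\ge y\Big)\le\frac{CnE|X_1|^3}{y^3}+2e^{-cy^2/n}.$$

Let $g=EY$ and $X=Y-g$, and suppose $y^2\ge2n$. The truncated variable $X\mathbf 1\{|X|\le y\}$ has mean at most $1/y\le y/(2n)$ in absolute value. Apply the inequality to its centered version at threshold $y/2$, and add $nP(|X|>y)$. For copies $X_i$ of $X$, this gives

$$P\Big(\Big|\sum_{i=1}^nX_i\Big|>y\Big)\le CnE\min\{|X|^3/y^3,1\}+2e^{-cy^2/n}.\tag{D.1}$$

Fix $j<K$. Put $t_j=\max(\delta_j,|g|)$, $U=A_j-g$ and $U'=A_j'-g$. For real $a,b$,

$$0\le\frac{\sigma(a)+\sigma(b)}2-\sigma\Big(\frac{a+b}2\Big)\le\frac12\min(|a|,|b|).$$

Both $\sigma-\phi_j$ and $\sigma-\phi_{j+1}$ take values in $[0,\delta_j]$. It follows that

$$|\Delta_{j+1}|\le\tfrac32t_j+\tfrac12\min(|U|,|U'|).\tag{D.2}$$

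Since $EU^2\le2^{-j}\le t_j^2$, we always have $E\Delta_{j+1}^2\le4t_j^2$.

Call $j$ *critical* if $\delta_j/4<g<4\delta_j$. There are at most eight critical levels. Each contributes at most $2^j\cdot64\delta_j^2=64\tau$ to the sum in the lemma.

Now let $j$ be noncritical, and suppose $|U|,|U'|\le t_j/4$.

- If $g\le\delta_j/4$, then $A_j,A_j'\le\delta_j/2\le\delta_{j+1}$, and all three terms of $\Delta_{j+1}$ vanish.
- If $g\ge4\delta_j$, then $A_j,A_j'\ge2\delta_j$, and the three terms are linear and cancel.

So $\Delta_{j+1}=0$ unless $|U|$ or $|U'|$ exceeds $t_j/4$. On the event $|U|>t_j/4$, bound (D.2) using the independent variable $U'$, and argue symmetrically on the other event. This gives

$$E\Delta_{j+1}^2\le8t_j^2P(|U|>t_j/4).$$

Set $y_j=2^jt_j/4$ and $r_j=y_j^2/2^j$. Then $r_j\ge\tau/16\ge2$ when $C_0$ is large. By (D.1),

$$2^jE\Delta_{j+1}^2\le CE\min\{|X|^3/y_j,\ y_j^2\}+Cr_je^{-cr_j}.$$

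We have $y_{j+1}\ge\sqrt2\,y_j$. Splitting the sum according to whether $y_j\le|X|$ gives

$$\sum_j\min\{|X|^3/y_j,\ y_j^2\}\le6X^2.$$

Finally, $r_je^{-cr_j}\le Ce^{-c\tau/32}\le C/K$ when $C_0$ is large. The noncritical levels therefore contribute at most $C$ in total, and the critical levels at most $512\tau$. ∎

### D.4 Proof of Lemma 4

Let $\mathsf H$ denote binary entropy in nats. With $\alpha=\sigma_\lambda'(y)$, direct computation gives

$$\partial_\lambda\sigma_\lambda(y)=\mathsf H(\alpha),\qquad T_\lambda(y,t)=\alpha t+\lambda\mathsf H(\alpha).$$

Maximizing over $\alpha\in[0,1]$ also shows that, for $l\ge1$,

$$\mathsf H(\alpha)+\alpha\log l\le\log(l+1).\tag{D.3}$$

**(i)** We claim that $|\partial_\lambda z_v^\lambda|\le\log(l+1)$ when $v$ has height at most $l$. The derivative is zero at height zero. For the inductive step, the chain rule bounds the derivative of each hidden predecessor's output by $\mathsf H(\alpha)+\alpha\log l$ for some $\alpha\in[0,1]$. Apply (D.3) and average over the edges. Integration in $\lambda$, with continuity at zero, proves (i).

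**(ii)** The same induction, using the formula for $T_\lambda$, gives $|G_v|\le1+\lambda\log(l+1)$ at height at most $l$.

For the bias, fix a hidden node $u$ and put $\alpha=\sigma_\lambda'(y_u)$. Whenever $|w-y_u|\le\lambda/2$,

$$0\le\sigma_\lambda''(w)\le\frac{1-\sigma_\lambda'(w)}\lambda\le\frac{e^{1/2}(1-\alpha)}\lambda.$$

Taylor's theorem therefore yields

$$|\sigma_\lambda(z_u^\lambda)-T_\lambda(y_u,z_u^\lambda)|\le\frac{e^{1/2}}8(1-\alpha)\lambda\le(1-\alpha)\frac\lambda4.$$

Suppose inductively that $|EG_u-z_u^\lambda|\le\lambda/4$. The map $T_\lambda(y_u,\cdot)$ is affine with slope $\alpha$, so

$$|ET_\lambda(y_u,G_u)-\sigma_\lambda(z_u^\lambda)|\le\alpha\frac\lambda4+(1-\alpha)\frac\lambda4=\frac\lambda4.$$

Source edges contribute no error. Averaging over the edge drawn into $v$ completes the induction. ∎
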